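# The Critical Lag of Group Relative Policy Optimization: Improvement and Collapse in Off-Policy Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy Group Relative Policy Optimization (GRPO) samples from a server that is refreshed every $v$ steps. Importance weights correct the sampling distribution, but not the standard deviation that whitens the reward. We determine exactly how stale this statistic may be, for binary rewards and in the limit of a small learning rate $\eta$. If $\Lambda$ bounds the Fisher information, there is a sharp threshold $\tau^\star$ for $\eta v\Lambda$. Below it, the on-policy objective improves from each refresh to the next in every model. Above it, a one-parameter model can fall from accuracy $1-\delta$ to below $\delta$, for any $\delta>0$ and any KL coefficient. The threshold is infinite for group sizes $G\le3$ and asymptotic to $4/\sqrt G$ for large groups. Clipping raises it by at most a constant factor for large groups, and masking the KL term on zero-variance groups lowers it to zero. Weighting correct responses by a square root of the importance ratio makes it infinite, and no larger exponent does so.

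## 1. Introduction

GRPO (Shao et al., 2024) is a standard method for post-training language models with verifiable rewards. It samples a group of responses to each prompt and uses their standardized rewards as advantages.

Mroueh et al. (2025) proposed an off-policy version that saves communication. The inference server is updated once every $v$ steps. Each step draws fresh responses from the server, whitens their rewards with the server's statistics, and applies importance weights. They prove a policy improvement bound and recommend that $v$ be kept moderate.

It is not obvious that $v$ should matter for the mean update. The samples are fresh and the importance weights are exact, so without whitening the expected gradient would be the on-policy one at every lag. With whitening, each prompt's gradient is only multiplied by an outdated positive number. We ask whether that number alone can ruin training, and at exactly which lag.

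Our contributions are the following.

- We give the critical lag in Section 3.1 as a minimization over two scalars. Below it, training is monotone in every model. Above it, almost all accuracy can be lost (Theorem 1).
- We evaluate the critical lag. It is asymptotic to $4/\sqrt G$ for large groups, and to $4\sqrt\varepsilon$ for the population advantage with smoothing constant $\varepsilon$ (Corollary 1).
- We show in Section 3.2 that neither clipping nor zero-variance masking removes the collapse (Propositions 1 and 2).
- We give a weighting that agrees with GRPO on-policy and is monotone at every lag, and we prove that its exponent $1/2$ is the largest possible (Theorem 2).

All proofs are in Appendix B.

## 2. Off-Policy GRPO with Verifiable Rewards

Prompts and responses range over finite sets, and $r(x,y)\in\{0,1\}$. Every prompt has both correct and incorrect responses. A *model* is a family $\pi_\theta(y|x)>0$, $\theta\in\mathbb R^d$, with locally Lipschitz gradients. Write
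$$p_x(\theta)=\mathbb E_{y\sim\pi_\theta(\cdot|x)}r(x,y),\qquad J(\theta)=\mathbb E_xp_x(\theta),\qquad \mathsf{KL}_x(\theta)=\mathsf{KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big),$$
where $\pi_{\rm ref}=\pi_{\theta_0}$ is the initial policy. A *$\Lambda$-model* is a model whose Fisher information satisfies
$$F(\theta)=\mathbb E_x\mathbb E_{y\sim\pi_\theta(\cdot|x)}\nabla\log\pi_\theta(y|x)\nabla\log\pi_\theta(y|x)^\top\preceq\Lambda I\quad\text{for all }\theta .$$

**The algorithm.** Every $v$ steps the server policy $\alpha$ is set to $\pi_\theta$. Each step draws a fresh batch of prompts and, for each prompt, $G\ge2$ independent responses from $\alpha$. With $\bar r$ the mean reward of the group and $\varepsilon\ge0$, let
$$\hat A_i=\frac{r_i-\bar r}{\sqrt{\bar r(1-\bar r)+\varepsilon}},\qquad \rho_i=\frac{\pi_\theta(y_i|x)}{\alpha(y_i|x)},$$
where $0/0=0$. The step adds to $\theta$ the batch average of
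$$\eta\Big[\frac1G\sum_{i=1}^G\hat A_i\,\rho_i\,\nabla\log\pi_\theta(y_i|x)-\beta\nabla\mathsf{KL}_x(\theta)\Big].\tag{1}$$

This is one stage of Algorithm 1 of Mroueh et al. (2025), with one gradient step per batch. Their objective has a clip centered at the current ratio, which is then inactive. Their implementation centers the clip at $1$, and we treat that variant in Section 3.2. We write $G=\infty$ for their population advantage, which uses the exact mean and variance under $\alpha$. In that case we require $\varepsilon>0$.

**The mean update.** Let $q$ be the server's success probability on $x$. Put $V_k=k(G-k)/G^2$ and
$$s(q)=\sum_{k=1}^{G-1}\binom Gkq^k(1-q)^{G-k}\frac{V_k}{\sqrt{V_k+\varepsilon}},\qquad w(q)=\frac{s(q)}{q(1-q)}.$$
By exchangeability, $\mathbb E[r_1\hat A_1]=s(q)=-\mathbb E[(1-r_1)\hat A_1]$. Hence
$$\mathbb E[\hat A_1\mid y_1]=w(q)(r_1-q).\tag{2}$$
For $G=\infty$, (2) holds with $w(q)=(q(1-q)+\varepsilon)^{-1/2}$.

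We call $\tau=\eta v$ the *lag*. As $\eta\to0$ with $\tau$ fixed, the mean dynamics are the flow
$$\dot\theta=\mathbb E_x\big[w(p_x(\theta_k))\nabla p_x(\theta)-\beta\nabla\mathsf{KL}_x(\theta)\big],\qquad k\tau\le t<(k+1)\tau,\tag{3}$$
where $\theta_k=\theta(k\tau)$. We call each of these time intervals a *phase*. On-policy, the right side of (3) is the gradient of
$$\Phi(\theta)=\mathbb E_x\big[h(p_x(\theta))-\beta\,\mathsf{KL}_x(\theta)\big],\qquad h(p)=\int_0^pw .$$
The transform $h$ was identified by Davis and Recht (2025).

## 3. Improvement and Collapse in Off-Policy GRPO

### 3.1. The Critical Lag

Suppose that a success probability moves from $q$ to $p$ within one phase. The stale surrogate overstates the gain in $h$ by
$$B(q,p)=w(q)(p-q)-\big(h(p)-h(q)\big).$$
The Fisher–Rao length of this move is $|\varphi(p)-\varphi(q)|$, where $\varphi(p)=2\arcsin\sqrt p$. With $\inf\emptyset=\infty$, define
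$$\boxed{\ \tau^\star=\inf\Big\{\frac{(\varphi(p)-\varphi(q))^2}{B(q,p)}\ :\ p,q\in(0,1),\ B(q,p)>0\Big\}\ }$$

We say that an update rule *collapses at* $(\tau,\Lambda)$ if, for every $\delta\in(0,1)$, there are an integer $K$ and a $\Lambda$-model with one parameter and two prompts such that:

1. $J(\theta_0)\ge1-\delta$;
2. the flow of the rule has $J(\theta(t))<\delta$ for all $t\ge K\tau$;
3. the sampled algorithm, with any fixed batch size and $\eta=\tau/v$, has $J<\delta$ after $Kv$ steps with probability tending to $1$ as $v\to\infty$.

**Theorem 1 (Critical Lag of Off-Policy GRPO).** *Fix $G$, $\varepsilon$, $\beta\ge0$ and $\tau,\Lambda>0$.*

*(a) If $\tau\Lambda\le\tau^\star$, then in every $\Lambda$-model, for all $k$ and $t\in[k\tau,(k+1)\tau]$,*
$$\boxed{\ \Phi(\theta(t))-\Phi(\theta_k)\ \ge\ \Big(1-\frac{\tau\Lambda}{\tau^\star}\Big)\int_{k\tau}^t\|\dot\theta\|^2\ }$$
*Consequently $1-J(\theta(t))\le\frac{w(0)}{w(1/2)}\,(1-J(\theta_0))$ for all $t$, which excludes collapse. If $\tau\Lambda<\tau^\star$, every limit point of $(\theta_k)$ is stationary for $\Phi$.*

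*(b) If $\tau\Lambda>\tau^\star$, then off-policy GRPO collapses at $(\tau,\Lambda)$. The model can be taken smooth, with two responses per prompt.*

The size of $\tau^\star$ is governed by $w_0=w(0)$, the weight given to the hardest prompts. It equals $(G-1)/\sqrt{G-1+\varepsilon G^2}$ for finite $G$, and $\varepsilon^{-1/2}$ for $G=\infty$.

**Corollary 1 (Value of the Critical Lag).** *We have $\tau^\star=\infty$ if and only if $G\le3$. Moreover*
$$\frac4{w_0}\ \le\ \tau^\star\ \le\ \frac4{w_0}\cdot\frac1{1-(3/w_0)^{2/3}},$$
*where the upper bound requires $w_0>3$. Thus $\tau^\star\sim4/\sqrt G$ as $G\to\infty$ with $\varepsilon=0$, and $\tau^\star\sim4\sqrt\varepsilon$ as $\varepsilon\to0$ with $G=\infty$.*

**Interpreting the threshold.** An improvement bound usually gives only a sufficient condition, since one bad phase may be repaired by the next. Part (b) shows that as soon as the bound fails, bad phases can be chained until almost no accuracy remains.

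The mechanism is a ratchet. A rare prompt is hard at a refresh, so it receives a large weight, and it is learned within one phase at that weight. It is then forgotten over many phases, at weights that are nearly up to date and therefore smaller. The round trip leaves this prompt where it started, yet registers as a gain in the surrogate. That gain pays for a small loss on a common prompt, and the cycle repeats.

Staleness is the only cause, because part (a) applies to the same model at shorter lags. The threshold does not depend on $\beta$. The prompt-averaged KL divergence between trainer and server can also be kept arbitrarily small throughout the collapse. An averaged trust region of fixed radius therefore does not exclude it.

### 3.2. GRPO: From Clipping and Masking to a Surrogate for All Lags

**Clipping.** Consider the usual clipped surrogate $\min(\rho\hat A,\ \mathrm{clip}(\rho,1-\epsilon_c,1+\epsilon_c)\hat A)$. For $G\ge4$, let
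$$\tau_{\rm loc}=\frac{2}{\max_q\,[-w'(q)\,q(1-q)]}.$$

**Proposition 1 (Clipping).** *For every $\epsilon_c>0$ and $\beta\ge0$, clipped off-policy GRPO collapses whenever $\tau\Lambda>\tau_{\rm loc}$. For $\varepsilon=0$ and all large $G$, we have $\tau_{\rm loc}\le10/\sqrt G$. For $G=\infty$, we have $\tau_{\rm loc}\le(6\sqrt3+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$.*

**Zero-variance masking.** Following DAPO (Yu et al., 2025), Mroueh et al. (2025) mask prompts whose reward variance is zero. Their mask also multiplies the KL term. We apply it to the empirical variance of the group, since the population variance never vanishes in our setting. A unanimous group already has zero advantages, so the mask removes only its KL term.

**Proposition 2 (Masking).** *Let $2\le G<\infty$ and $\beta>0$. If (1) is set to zero on unanimous groups, the resulting rule collapses at every $\tau>0$ and $\Lambda>0$.*

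**Square-root weights.** In (1), replace $\rho_i$ by $T(\rho_i)$ for correct responses, and keep $\rho_i$ for incorrect ones. Here $T$ is locally Lipschitz on $(0,\infty)$ and $T(1)=1$, so the on-policy update is unchanged. Put $f(\rho)=\int_1^\rho T(t)\,dt/t$.

**Theorem 2 (Improvement at Every Lag).**

*(a) Let $T(\rho)=\sqrt{\max(\rho,1)}$. For every model and all $G,\varepsilon,\beta,\tau$, the flow of the modified rule satisfies*
$$\boxed{\ \Phi(\theta(t))-\Phi(\theta_k)\ \ge\ \int_{k\tau}^t\|\dot\theta\|^2,\qquad k\tau\le t\le(k+1)\tau\ }$$
*The accuracy and stationarity conclusions of Theorem 1(a) also hold, with no bound on the Fisher information.*

*(b) Suppose that $f(\rho_0)>2(\sqrt{\rho_0}-1)$ for some $\rho_0>1$. This holds for $T(\rho)=\max(\rho,1)^\zeta$ with any $\zeta>1/2$. Then there is a constant $C$ such that, for $\varepsilon=0$ and all large $G$, the rule collapses whenever $\tau\Lambda>C/\sqrt G$.*

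The proof of (a) shows that the modified surrogate, up to an additive constant, lies below $\Phi$ and touches it at the server policy. Any optimizer that raises this surrogate above its value at the server therefore raises $\Phi$.

| Update rule | Largest $\eta v\Lambda$ without collapse |
|---|---|
| Off-policy GRPO, $G\le3$ | $\infty$ |
| Off-policy GRPO, large $G$ | $\tau^\star=(4+o(1))/\sqrt G$ |
| With clipping, large $G$ | at most $10/\sqrt G$ |
| With masked KL term, $\beta>0$ | $0$ |
| With square-root weights | $\infty$ |

*Table 1. Worst-case tolerance to lag for finite $G$ and $\varepsilon=0$.*

## 4. Related Work

**Staleness in GRPO.** The closest work is by Song et al. (2026). They observe a stability boundary at roughly constant $\eta v$ and prove a local $O(\eta v)$ bound on the update bias. They derive a threshold under a mean-field feedback assumption, and name group normalization as one source of feedback. Ghosh et al. (2026) obtain a linear stability threshold in a scalar reduced-order model, where it does not depend on $G$. Theorem 1 is global, needs no closure assumption, and has matching constants on its two sides.

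Pang et al. (2025) and He et al. (2026) prove convergence rates for stale, importance-weighted updates without standard-deviation normalization. The effect studied here is absent in their setting. Under an overlap condition, larger groups even reduce the delay term of He et al. Pan (2026) reports collapse of importance-corrected GRPO at long refresh intervals.

**The objective of GRPO.** Mroueh (2025) studies the fixed-point recursion that whitening induces on the success probability of an unconstrained policy. Davis and Recht (2025) compute the on-policy objective for finite groups. Hu et al. (2026) observe that variance normalization breaks the mirror-learning proof of monotone improvement. Patel et al. (2026) show that with three reward levels the on-policy update need not be a gradient. Che et al. (2026) analyze how group filtering changes the KL anchor in a model with abstention.

**Tapered importance weights.** Treating positive and negative samples differently to obtain a lower bound on the expected reward goes back to Le Roux (2016). It underlies TOPR (Le Roux et al., 2025), from which we take the weight $1$ on correct responses with $\rho\le1$. Square-root ratios appear in the overlap-based surrogates of Trivedi et al. (2026). Tempered ratios are used for variance control by Mohajer Hamidi et al. (2026). Theorem 2 concerns the whitened objective $\Phi$, for which it identifies the largest admissible exponent.

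## 5. A Logistic Example

The models in Theorem 1(b) are built for the purpose. The same scale already appears, as a local instability, in logistic policies.

**Proposition 3.** *Let $\varepsilon=\beta=0$ and let $G$ be large. Consider two prompts with two responses each, and*
$$\operatorname{logit}p_1=\operatorname{logit}(2/G)+\theta,\qquad\operatorname{logit}p_2=\operatorname{logit}(1-G^{-2})-\theta .$$
*Choose the prompt probabilities so that $\Phi'(0)=0$. Then $\Phi''(0)<0$, but $0$ is a repelling fixed point of $\theta_k\mapsto\theta_{k+1}$ whenever $\tau F(0)\ge20/\sqrt G$.*

## 6. Conclusion and Discussion

Exact importance weights do not make off-policy GRPO safe at every lag. The stale standard deviation creates a sharp transition from guaranteed improvement to possible collapse, at $\eta v\Lambda=\tau^\star$.

The worst-case analysis has three practical consequences. (1) For large groups and negligible $\varepsilon$, quadrupling the group size halves the safe refresh interval. (2) Keeping the KL term on unanimous groups preserves the guarantee, and masking it does not. (3) Square-root weights on correct responses remove the restriction on the lag without changing the on-policy update.

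## Appendix A. Limitations

The threshold is a worst case over models. The collapsing model depends on $\tau$ and may need many phases. We report no experiments and do not claim that the ratchet explains any particular training failure.

We treat binary rewards, plain gradient steps, sequence-level ratios, exact KL gradients and a fixed reference policy. Sharpness holds in the small-step limit, and Appendix B.2 gives a finite-step form of the improvement bound. Theorem 2 concerns the mean update. It does not bound the variance contributed by incorrect responses.

## Appendix B. Proofs

### B.1. The Weight $w$

Write $\sigma(p)=\sqrt{p(1-p)}$.

**Lemma 1.** *The function $w$ is symmetric about $1/2$, and $\sigma w\le1$. On $[0,1/2]$, $w$ is nonincreasing and $\sigma w$ is nondecreasing. Consequently:*

1. *$w(t)/w(q)$ lies between $1$ and $\sigma(q)/\sigma(t)$ for all $t,q\in(0,1)$;*
2. *$\sqrt t\,w(t)$ is nondecreasing on $[0,1]$;*
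3. *$h(p)-h(q)\le\varphi(p)-\varphi(q)$ for $p\ge q$.*

*Proof.* For $G=\infty$, the first two sentences are immediate from the formula for $w$. Let $G$ be finite. Since $\binom GkV_k=\frac{G-1}G\binom{G-2}{k-1}$,
$$w(q)=\frac{G-1}{G}\,\mathbb E\,(V_{1+N}+\varepsilon)^{-1/2},\qquad N\sim\mathrm{Bin}(G-2,q).\tag{4}$$
This is a Bernstein polynomial with a symmetric convex sequence of coefficients. Hence $w$ is symmetric and convex, and so nonincreasing on $[0,1/2]$. By Jensen's inequality, $s\le\mathbb E\sqrt{\bar r(1-\bar r)}\le\sigma$, so $\sigma w=s/\sigma\le1$.

For the monotonicity of $\sigma w$, put $j'=G+1-j$ and
$$e_j=(j-\tfrac12)\binom Gj\frac{V_j}{\sqrt{V_j+\varepsilon}}\quad(1\le j<G),\qquad e_G=0.$$
Differentiating $s/\sigma$ term by term gives
$$(\sigma w)'(p)=\sum_{j=1}^G(e_j-e_{j'})\,p^{j-3/2}(1-p)^{j'-3/2}.$$
We claim that $e_j\ge e_{j'}$ when $j\le j'$. This is clear for $j=1$. For $2\le j\le j'$, we have $G^2V_j=j(j'-1)\ge j'(j-1)=G^2V_{j'}$ and $\binom Gj/\binom G{j'}=j'/j$. Since $V/(V+\varepsilon)$ is nondecreasing in $V$,
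$$\frac{e_j}{e_{j'}}\ge\frac{j-\frac12}{j'-\frac12}\cdot\frac{j'}{j}\sqrt{\frac{V_j}{V_{j'}}}=\frac{(j-\frac12)/\sqrt{j(j-1)}}{(j'-\frac12)/\sqrt{j'(j'-1)}}\ge1.$$
The last step holds because $(j-\frac12)^2/(j(j-1))=1+1/(4j(j-1))$ decreases in $j$. Pairing the terms $j$ and $j'$ now shows that $(\sigma w)'\ge0$ for $p\le1/2$.

Item 1 follows from symmetry and the two monotonicity statements. For item 2, write $\sqrt t\,w=\sigma w/\sqrt{1-t}$ on $[0,1/2]$, and use that $w$ is nondecreasing on $[1/2,1]$. Item 3 follows from $w\le1/\sigma=\varphi'$. ∎

### B.2. Proof of Theorem 1(a)

Let $q_x=p_x(\theta_k)$. During phase $k$, (3) is the gradient flow of
$$S(\theta)=\mathbb E_x\big[w(q_x)p_x(\theta)-\beta\,\mathsf{KL}_x(\theta)\big].$$
Since $S$ is bounded above, $\int\|\dot\theta\|^2$ is bounded, and the solution exists on the whole phase. By the definition of $B$,
$$\Phi(\theta)-\Phi(\theta_k)=S(\theta)-S(\theta_k)-\mathbb E_xB(q_x,p_x(\theta)).\tag{5}$$

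For any vector $z$, $z\cdot\nabla p_x$ is the covariance of $r$ and $z\cdot\nabla\log\pi_\theta$ under $\pi_\theta(\cdot|x)$. By Cauchy–Schwarz,
$$\mathbb E_x\big(z\cdot\nabla\varphi(p_x)\big)^2\le z^\top F(\theta)z\le\Lambda\|z\|^2.\tag{6}$$
Put $E=\int_{k\tau}^t\|\dot\theta\|^2=S(\theta(t))-S(\theta_k)$. The definition of $\tau^\star$, Cauchy–Schwarz in time, and (6) give
$$\mathbb E_xB(q_x,p_x(\theta(t)))\le\frac1{\tau^\star}\mathbb E_x\big(\varphi(p_x(\theta(t)))-\varphi(q_x)\big)^2\le\frac{\tau\Lambda}{\tau^\star}E.$$
With (5), this proves the boxed inequality.

The KL term vanishes at $\theta_0$, so $\mathbb E_xh(p_x(\theta(t)))\ge\mathbb E_xh(p_x(\theta_0))$. The accuracy bound follows from
$$w(\tfrac12)(1-p)\le h(1)-h(p)\le w(0)(1-p).$$

Finally, the energy $\int\|\dot\theta\|^2$ of a full phase is a continuous function of its starting point. If $\tau\Lambda<\tau^\star$, these energies are summable because $\Phi\le h(1)$. A phase started at a limit point therefore has zero energy, so its initial velocity $\nabla\Phi$ vanishes. ∎

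**Finite steps.** Suppose that $\nabla S$ is $L$-Lipschitz and that the gradient estimate has conditional variance at most $\nu^2$. Let $g_j$ be $\nabla S$ at the $j$th step of a phase, and let $\Delta$ denote the change over the phase. For every $a>0$,
$$\mathbb E\Delta S\ge\eta\Big(1-\frac{\eta L}2\Big)\sum_j\mathbb E\|g_j\|^2-\frac{L\eta^2v\nu^2}2,$$
$$\mathbb E\|\Delta\theta\|^2\le(1+a)\eta^2v\sum_j\mathbb E\|g_j\|^2+(1+a^{-1})\eta^2v\nu^2.$$
Applying (6) along a straight segment, (5) gives $\Delta\Phi\ge\Delta S-\Lambda\|\Delta\theta\|^2/\tau^\star$. Therefore
$$\mathbb E\Delta\Phi\ge\Big(1-\frac{\eta L}2-(1+a)\frac{\tau\Lambda}{\tau^\star}\Big)\eta\sum_j\mathbb E\|g_j\|^2-\eta\tau\nu^2\Big(\frac L2+\frac{(1+a^{-1})\Lambda}{\tau^\star}\Big).$$

### B.3. The Ratchet and the Proof of Theorem 1(b)

We treat the unclipped rules together. On one prompt, let $\alpha$ and $\pi$ have success probabilities $q$ and $p$. By (2), the mean update is the gradient, with $\alpha$ held fixed, of
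$$\ell(\alpha,\pi)=w(q)\Big[(1-q)\,\mathbb E_\alpha\big[r\,f(\pi/\alpha)\big]+q(p-q)\Big]-\beta\,\mu(q)\,\mathsf{KL}(\pi\|\pi_{\rm ref}).\tag{7}$$
For GRPO, $f(\rho)=\rho-1$. Without masking, $\mu\equiv1$. With masking, $\mu(q)=1-q^G-(1-q)^G$.

Let $d$ be the Fisher–Rao distance, defined by the metric $|\gamma'|_F^2=\sum_y\gamma'(y)^2/\gamma(y)$. Its geodesics are great-circle arcs in the coordinates $2\sqrt\gamma$, so they preserve positivity. For two responses, $d=|\varphi(p)-\varphi(q)|$.

**Lemma 2 (Ratchet).** *Suppose that positive distributions $\alpha_0,\alpha_1,\dots,\alpha_n=\alpha_0$ on the responses to one prompt satisfy, with $\pi_{\rm ref}=\alpha_0$,*
$$\sum_{j=0}^{n-1}\big[\ell(\alpha_j,\alpha_{j+1})-\ell(\alpha_j,\alpha_j)\big]>\frac1{\tau\Lambda}\sum_{j=0}^{n-1}d(\alpha_j,\alpha_{j+1})^2.\tag{8}$$
*Then the rule collapses at $(\tau,\Lambda)$. The model is smooth if $f$ is smooth.*

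*Proof.* Rescaling $\theta$ by $\sqrt\Lambda$ and time by $\Lambda$, we may assume $\Lambda=1$. The model has a rare prompt of probability $m$ and a common prompt of probability $1-m$. We describe it in a coordinate $u$, in which phase $k$ will traverse $[k,k+1]$. The number $m$ is chosen last.

*Step 1: the rare prompt.* Its response distribution is a smooth $n$-periodic curve $\gamma(u)$ with $\gamma(j)=\alpha_j$. The curve is constant near each integer and follows the geodesic in between. We can make $\int_j^{j+1}|\gamma'|_F^2$ arbitrarily close to $d(\alpha_j,\alpha_{j+1})^2$. For $\kappa>0$, set
$$M(u)=|\gamma'(u)|_F^2+\kappa,\qquad g(u)=\frac{d}{du}\ell(\gamma(k),\gamma(u))\quad(k\le u\le k+1).$$
The function $g$ is periodic and Lipschitz, and it vanishes near the integers. It is smooth if $f$ is smooth. By (8), we can choose $\gamma$ and $\kappa$ so that $\int_0^n(M/\tau-g)<0$.

Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and $\int\chi=1$. Fix $a>0$ such that
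$$\int_0^n(M/\tau-g)\le-2na,\qquad a\max\chi<\kappa/\tau .$$

*Step 2: the common prompt.* It has two responses and success probability $p(u)$, with $p(0)=p_{\rm ref}=1-\delta/2$. Let $b(q,p)$ be the derivative of (7) in $p$ for this prompt. It is locally Lipschitz, and
$$b(p,p)=w(p)-\beta\mu(p)(\operatorname{logit}p-\operatorname{logit}p_{\rm ref}).$$
This is positive for $p\le p_{\rm ref}$. It is therefore positive on an interval $I=[\delta/4,\bar p]$ with $p_{\rm ref}<\bar p<1$. Let $H$ be a primitive of $p\mapsto b(p,p)$ on $I$. For numbers $a_k\in[-a,a]$ to be chosen, define $p(u)$ by
$$(1-m)\frac{d}{du}H(p(u))=m\Big(\frac{M(u)}\tau-g(u)+a_k\chi(u-k)\Big),\qquad k\le u\le k+1.\tag{9}$$

Whatever the $a_k$, the value $H(p)$ falls by at least $mna$ over each period and varies by $O(m)$ within it. For small $m$, there is thus a first integer $K$ with $p(K)\le\delta/2$, and $p$ stays in the interior of $I$ on $[0,K]$. Also $p'=O(m)$. Here and below, implied constants do not depend on $m$, $k$ or the $a_k$.

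*Step 3: the Fisher bound.* Define the parameter by $d\theta=\sqrt{mM(u)}\,du$. The Fisher information in the coordinate $u$ is
$$m|\gamma'|_F^2+(1-m)\frac{p'^2}{p(1-p)}=m(M-\kappa)+O(m^2)\le mM$$
for small $m$. Hence $F(\theta)\le1$.

*Step 4: timing.* Suppose that phase $k<K$ starts at $u=k$. While $u\in[k,k+1]$, the flow is
$$mM\dot u=mg(u)+(1-m)\,b(p(k),p(u))\,p'(u).$$
Since $b(p(k),p(u))/b(p(u),p(u))=1+O(m)$, equation (9) gives
$$M\dot u=M/\tau+a_k\chi(u-k)+O(m).$$
This is positive for small $m$. The time needed to reach $k+1$ is
$$t_k(a_k)=\int_k^{k+1}\frac{M\,du}{M/\tau+a_k\chi(u-k)+O(m)},$$
which is continuous in $a_k$. Without the $O(m)$ term, $t_k(a)<\tau<t_k(-a)$, with margins that depend only on $k$ modulo $n$. These inequalities therefore persist for small $m$, uniformly in $k$. By the intermediate value theorem, we can choose $a_0,a_1,\dots$ successively so that $t_k(a_k)=\tau$.

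It follows that $u(k\tau)=k$ for all $k\le K$. For $m<\delta/2$, we obtain $J(\theta_0)\ge1-\delta$ and $J(\theta_K)\le\delta/2+m<\delta$.

*Step 5: extension to all $\theta$.* Continue (9) slightly past $0$ and $K$, over pieces where $\gamma$ is constant and the $\chi$ term vanishes. Precompose the model with a smooth, nondecreasing, $1$-Lipschitz map from $\mathbb R$ into the resulting $\theta$-interval. Take this map to be the identity near $[\theta_0,\theta_K]$ and constant near $\pm\infty$. The Fisher bound is preserved.

Beyond $\theta_K$, the rare prompt is constant, $p$ is nondecreasing, and $b>0$. The velocity there is nonnegative. Hence $J\le\delta/2+O(m)<\delta$ at all later times.

*Step 6: sampling.* In this model the probabilities are bounded away from zero. The gradient estimate is bounded, and its conditional mean is a Lipschitz function of the trainer and server parameters. The accumulated noise over $Kv$ steps is a martingale with second moment $O(\eta^2Kv)$, which tends to $0$ as $v\to\infty$. By Doob's inequality and the discrete Grönwall inequality, the iterates converge to the flow in probability, uniformly on $[0,K\tau]$. ∎

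Along this flow, the trainer-to-server ratios on the common prompt are $1+O(m)$, and those on the rare prompt are bounded. The prompt-averaged KL divergence between trainer and server is therefore $O(m)$, as claimed in Section 3.1.

We now construct a loop. Define
$$B_f(q,p)=w(q)\big[q(1-q)f(p/q)+q(p-q)\big]-\big(h(p)-h(q)\big).$$
For $f(\rho)=\rho-1$, this is $B(q,p)$.

**Lemma 3.** *Let $\mu\equiv1$. If $B_f(q,p)>(\varphi(p)-\varphi(q))^2/(\tau\Lambda)$ for some $q,p\in(0,1)$, then the rule collapses at $(\tau,\Lambda)$, with two responses per prompt.*

*Proof.* Take success probabilities $q_0=q$ and $q_1=p$, and return to $q_n=q$ in $n-1$ equal steps. The increments of $h$ and of the KL term each sum to zero around the loop. The left side of (8) therefore equals $\sum_jB_f(q_j,q_{j+1})$.

Since $f(1)=0$, $f'(1)=1$ and $f'$ is locally Lipschitz, each return step contributes $O(n^{-2})$ to both sides of (8). Hence (8) holds for large $n$. ∎

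If $\tau\Lambda>\tau^\star$, the definition of $\tau^\star$ supplies a pair $q,p$ as in Lemma 3. This proves Theorem 1(b). ∎

### B.4. Proof of Corollary 1

For $G\le3$, formula (4) shows that $w$ is constant, so $B\equiv0$. For $4\le G\le\infty$, we have $w(1/2)<w(0)$. Then $B(0,1/2)=\int_0^{1/2}(w_0-w)>0$, and $\tau^\star<\infty$ by continuity.

By Lemma 1(2), $w(t)\ge w(q)\sqrt{q/t}$ for $t\ge q$, and the reverse holds for $t\le q$. Integrating from $q$ to $p$ gives $h(p)-h(q)\ge2w(q)(\sqrt{pq}-q)$. Therefore
$$B(q,p)\le w(q)(\sqrt p-\sqrt q)^2\le\frac{w_0}4(\varphi(p)-\varphi(q))^2,$$
which is the lower bound.

For the upper bound, let $q\to0$ and $p=\sin^2(\xi/2)$ with $0<\xi<\pi$. By Lemma 1(3), $h(p)\le\xi$, so
$$\frac1{\tau^\star}\ge\frac{w_0\sin^2(\xi/2)-\xi}{\xi^2}\ge\frac{w_0}4\Big(1-\frac{\xi^2}{12}-\frac4{w_0\xi}\Big).$$
For $w_0>3$, take $\xi=(24/w_0)^{1/3}<2$. The last bracket then equals $1-(3/w_0)^{2/3}$. ∎

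### B.5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* As $p\to q$,
$$\frac{B(q,p)}{(\varphi(p)-\varphi(q))^2}\to-\frac12w'(q)\,q(1-q).$$
If $\tau\Lambda>\tau_{\rm loc}$, we can therefore apply Lemma 3 with $p$ arbitrarily close to a maximizing $q$. For $p$ close enough and $m$ small enough, all ratios along the flow lie in a compact subset of $(1-\epsilon_c,1+\epsilon_c)$. The clip is then inactive along the flow. By Step 6, it is also inactive during the $Kv$ sampled steps with probability tending to $1$.

For $G=\infty$, take $q<1/2$ with $q(1-q)=2\varepsilon$. Then $-w'(q)q(1-q)=(1-2q)/(3\sqrt{3\varepsilon})$, which gives the stated bound.

For $\varepsilon=0$, differentiating (4) gives
$$-w'(q)=\frac{(G-1)(G-2)}G\,\mathbb E\big[V_{1+N}^{-1/2}-V_{2+N}^{-1/2}\big],\qquad N\sim\mathrm{Bin}(G-3,q).$$
For $1\le k<G$, the numbers $(GV_k)^{-1/2}$ are at most $\sqrt2$, and for fixed $k$ they converge to $k^{-1/2}$. At $q=2/G$, with $Z\sim\mathrm{Poisson}(2)$, it follows that
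$$\frac{-w'(q)\,q(1-q)}{\sqrt G}\to c_0=2\,\mathbb E\big[(Z+1)^{-1/2}-(Z+2)^{-1/2}\big]>\frac15.\tag{10}$$
Indeed, the terms $Z=0,1,2,3$ alone contribute more than $0.21$. Hence $\tau_{\rm loc}\le10/\sqrt G$ for large $G$. ∎

*Proof of Proposition 2.* Use one correct and two incorrect responses, with probabilities $\big(p,(1-p)\lambda,(1-p)(1-\lambda)\big)$. Let $(p,\lambda)$ traverse the rectangle
$$(\tfrac12,\tfrac12)\to(\tfrac14,\tfrac12)\to(\tfrac14,\tfrac14)\to(\tfrac12,\tfrac14)\to(\tfrac12,\tfrac12),$$
whose starting point is the reference. Put $D(t)=\mathsf{KL}(\mathrm{Ber}(t)\|\mathrm{Ber}(\frac12))$, so that $\mathsf{KL}=D(p)+(1-p)D(\lambda)$.

Subdivide the rectangle more and more finely. The right side of (8) tends to $0$. The left side tends to
$$\oint\big(w(p)\,dp-\beta\mu(p)\,d\mathsf{KL}\big)=\beta\oint\mathsf{KL}\cdot\mu'(p)\,dp=\beta D(\tfrac14)\int_{1/4}^{1/2}(1-p)\mu'(p)\,dp.$$
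This is positive because $\mu'>0$ on $(0,1/2)$. Lemma 2 therefore applies for every $\tau$ and $\Lambda$. ∎

### B.6. Proof of Theorem 2

(a) Here $f(\rho)=\log\rho$ for $\rho\le1$ and $f(\rho)=2(\sqrt\rho-1)$ for $\rho\ge1$. We first show that $B_f\le0$. Put $R(t)=(1-q)f'(t/q)+q$, so that
$$B_f(q,p)=\int_q^p\big(w(q)R(t)-w(t)\big)\,dt .$$

For $t>q$, we have $R(t)=(1-q)\sqrt{q/t}+q\le1$. By Cauchy–Schwarz,
$$R(t)\frac{\sigma(t)}{\sigma(q)}=\sqrt{(1-q)(1-t)}+\sqrt{qt}\,\sqrt{\frac{1-t}{1-q}}\le\sqrt{(1-q)(1-t)}+\sqrt{qt}\le1 .$$
Thus $R(t)\le\min(1,\sigma(q)/\sigma(t))\le w(t)/w(q)$ by Lemma 1(1).

For $t<q$, we have $R(t)=\sigma(q)^2/t+q\ge1$, and
$$R(t)\ge\frac{\sigma(q)^2}t+\frac{\sigma(q)^2}{1-t}=\frac{\sigma(q)^2}{\sigma(t)^2}.$$
Thus $R(t)\ge\max(1,\sigma(q)/\sigma(t))\ge w(t)/w(q)$. The two cases together give $B_f\le0$.

The function $f$ is concave. Jensen's inequality over the correct responses gives $\mathbb E_\alpha[rf(\pi/\alpha)]\le qf(p/q)$. Let $S(\theta)$ be the average over prompts of (7), with $\alpha=\pi_{\theta_k}$ and $\pi=\pi_\theta$. We conclude that
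$$\Phi(\theta)-\Phi(\theta_k)\ge S(\theta)-S(\theta_k)\qquad\text{for all }\theta.$$
In particular $S$ is bounded above. Along its gradient flow, the right side equals $\int_{k\tau}^t\|\dot\theta\|^2$. The remaining conclusions follow as in B.2.

(b) Let $Z\sim\mathrm{Poisson}(\lambda)$. Since $\mathbb E\sqrt Z/\sqrt\lambda\to1$ as $\lambda\to\infty$, we can fix $\lambda$ such that
$$c=f(\rho_0)\,\mathbb E\sqrt Z-2\sqrt\lambda(\sqrt{\rho_0}-1)>0 .$$
Take $q=\lambda/G$ and $p=\rho_0q$. By Lemma 1(3),
$$B_f(q,p)\ge s(q)f(\rho_0)-(\varphi(p)-\varphi(q)).$$
As $G\to\infty$, we have $\sqrt G(\varphi(p)-\varphi(q))\to2\sqrt\lambda(\sqrt{\rho_0}-1)$. Fatou's lemma gives $\liminf\sqrt G\,s(q)\ge\mathbb E\sqrt Z$. For large $G$, it follows that $B_f(q,p)\ge c/(2\sqrt G)$, while $(\varphi(p)-\varphi(q))^2=O(1/G)$. Lemma 3 completes the proof. ∎

### B.7. Proof of Proposition 3

Let $m_1,m_2$ be the prompt probabilities. Put $u_1=p_1$ and $u_2=1-p_2$, so that $du_i/d\theta=\sigma(u_i)^2$. By the symmetry of $w$, the flow is
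$$\dot\theta=m_1w(u_1(\theta_k))\,\sigma(u_1(\theta))^2-m_2w(u_2(\theta_k))\,\sigma(u_2(\theta))^2 .$$
At $\theta=\theta_k=0$, the two terms have a common value $z>0$. With $e=-w'\sigma^2/w$, the linearization is $\dot\theta=D_1\theta+D_2\theta_k$, where
$$D_1=-2z(u_1-u_2),\qquad D_2=-z\big(e(u_1)-e(u_2)\big).$$
Here $u_1=2/G$ and $u_2=G^{-2}$. Also $F(0)=z\big(1/w(u_1)+1/w(u_2)\big)$.

Let $G\to\infty$ and $Z\sim\mathrm{Poisson}(2)$. By (4),
$$w(u_1)/\sqrt G\to W=\mathbb E(1+Z)^{-1/2}\le1,\qquad w(u_2)/\sqrt G\to1 .$$
By (10), $e(u_1)\to c_0/W$. Since $|w'|\le Gw_0$, we have $e(u_2)\to0$. Hence $\Phi''(0)=D_1+D_2<0$ for large $G$.

The derivative of $\theta_k\mapsto\theta_{k+1}$ at $0$ is
$$1+(D_1+D_2)\int_0^\tau\exp(D_1t)\,dt,$$
which decreases in $\tau$. At $\tau=20/(\sqrt G\,F(0))$, we have $\tau z\to20W/(1+W)$ and $\tau D_1\to0$. The derivative therefore tends to $1-20c_0/(1+W)$, which is less than $-1$. ∎
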